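\documentclass[11pt]{article}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calb}{\mathcal{B}}

\title{Hardness and Exact Algorithms for the\\ Data Validation Problem on Total Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Data Validation Problem (DVP), a policy spends a budget $T$ on probing the edges of a precedence graph. A successful probe deletes the edge and earns its weight, and the graph has to remain transitive. Tinguely and van der Heijden [arXiv 2026] solve DVP in time $2^{O(T\log T)}n^{O(1)}$ when the graph is a total order on $n$ tasks, the costs are positive and the probes are deterministic. We study how far this result can be pushed, keeping the first two assumptions.

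We show that it does not extend to stochastic probes unless $\mathrm{FPT}=\mathrm{W}[1]$. On total orders, DVP is W[1]-hard in $T$, even with unit costs, weights in $\{0,1\}$ and all numbers in unary. For unary numbers it is W[1]-complete, so total orders are as hard as arbitrary precedence graphs. The problem becomes FPT if the number of distinct probabilities is a second parameter.

For deterministic probes, we give a dynamic program with $O(13^Tn)$ operations and prove, unconditionally, that every $(\max,+)$-circuit for the problem needs $2^{\Omega(T)}$ gates once $n\ge3\sqrt T$. For unrestricted algorithms and weights polynomial in $T$, time $2^{O(T^{1-\eps})}n^{O(1)}$ is achievable for some $\eps>0$ if and only if 3-SAT on $N$ variables is solvable in time $O(2^{N^{1-\delta}})$ for some $\delta>0$.
\end{abstract}

\section{Introduction}

A planner who does not know whether one task must precede another has to assume that it must. Often the only reliable information is one sequence of the tasks that has worked before, so the presumed precedences form a total order. Finnah, G\"onsch and Otto~\cite{FGO} introduced the \emph{Data Validation Problem (DVP)} to decide which presumed precedences an expert with limited time should examine. Tinguely and van der Heijden~\cite{TH} showed that DVP is W[1]-hard and hard to approximate. They also found a tractable case: on total orders with deterministic probes and positive costs, an optimal solution can be computed in time $2^{O(T\log T)}n^{O(1)}$ \cite[Theorem~5]{TH}. Their hard instances are far from total orders, which leaves two questions. Does tractability survive when probes may fail? And how small can the dependence on $T$ be made?

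We use the model of \cite{FGO,TH}. An instance consists of a transitive directed acyclic graph (DAG) $G=(V,E)$ on $n$ vertices and a budget $T\in\NN$. Every edge $e$ has a weight $w_e\in\NN_0$, an integer cost $\tau_e$ and a rational success probability $p_e$. \emph{Throughout, we assume $\tau_e\ge1$.} A policy adaptively probes edges of total cost at most $T$, each at most once. The probe of $e$ succeeds with probability $p_e$, independently of all others. In that case $e$ is removed and the policy earns $w_e$. We write $W(\pi)$ for the expected reward of a policy $\pi$. The goal is to maximize it, and the decision version asks whether $W(\pi)\ge\theta$ is possible for a given threshold $\theta$. It suffices to consider deterministic policies \cite[Lemma~11]{TH}.

Only edges in the transitive reduction of the current graph may be probed, which keeps the graph transitive. Thus, if $R$ is the set of edges removed so far, an unprobed edge $(u,v)$ is available exactly when
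\begin{equation}\label{eq:rule}
(u,z)\in R\ \text{ or }\ (z,v)\in R\qquad\text{for every $z$ with }(u,z),(z,v)\in E.
\end{equation}
As in \cite{TH}, a set of edges is \emph{obtainable} if its elements can be removed one at a time under this rule.

A \emph{total order} is an instance with $V=\{1,\dots,n\}$ and $E=\{(i,j):i<j\}$. The \emph{span} of $(i,j)$ is $j-i$, and a \emph{window} is a set of consecutive vertices. Condition \eqref{eq:rule} refers only to edges of smaller span. Removing edges by increasing span therefore shows that $R$ is obtainable if and only if each of its edges satisfies \eqref{eq:rule}, that is, if and only if $E\setminus R$ is transitive (cf.\ \cite[Lemma~9]{TH}). In \emph{deterministic} DVP, all $p_e$ lie in $\{0,1\}$. After giving cost $T+1$ to the edges with $p_e=0$, the task is to find an obtainable set $R$ with $\tau(R)\le T$ and maximum weight $w(R)$.

\subsection{Our results}

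Our first result answers the first question in the negative, unless $\mathrm{FPT}=\mathrm{W}[1]$. A fraction is \emph{in unary} if its numerator and denominator are.

\begin{theorem}\label{thm:w1}
DVP on total orders is W[1]-hard with parameter $T$, even if $\tau_e=1$ and $w_e\in\{0,1\}$ for every $e\in E$ and all numbers are in unary. Conversely, DVP with numbers in unary belongs to W[1] on arbitrary transitive DAGs.
\end{theorem}

So for unary numbers, DVP on arbitrary precedence graphs has an FPT reduction to DVP on total orders. This is in spite of the fact that distant parts of a total order interact only through the budget. Our reduction uses the budget to create two deadlines, which force a policy to visit the same parts twice. The theorem concerns exact solutions; we make no claim about approximation.

We turn to deterministic probes. A removed set is the edge set of a cocomparability graph, and $T$ edges fill a window of only $O(\sqrt T)$ vertices. Similar density arguments give exponents close to $\sqrt T$ for many problems on tournaments and for many completion problems \cite{ALS,BCK}. We show that DVP behaves differently.

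A \emph{$(\max,+)$-circuit} takes the weights $w_e$ and arbitrary constants as inputs, and has binary gates for maximum and addition. This is the standard model of pure dynamic programming \cite{JSn,JSe}. For fixed costs and budget, it includes the recursion of \cite{TH}.

\begin{theorem}\label{thm:circuit}
There is a constant $c>0$ such that the following holds for all large $T$ and all $n\ge3\sqrt T$. Consider the total order on $n$ vertices with budget $T$ and $\tau_e=p_e=1$ for every $e\in E$. Every $(\max,+)$-circuit that computes the optimum for all $w\in\NN_0^E$ has at least $2^{cT}$ gates.
\end{theorem}

For unrestricted algorithms we need an assumption. The Exponential Time Hypothesis (ETH) has recently been reported to be false (see \cite{MIT,Ring}), so we do not assume it. We use the weaker hypothesis SH of \cite{MIT} in the following form: for no $\delta>0$ can 3-SAT on $N$ variables be solved in time $O(2^{N^{1-\delta}})$.

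\begin{theorem}\label{thm:sh}
Assuming SH, there is no $\eps>0$ for which DVP on total orders can be solved in time $2^{O(T^{1-\eps})}n^{O(1)}$, even if $\tau_e=p_e=1$ and $w_e\in\{0,1\}$ for every $e\in E$.
\end{theorem}

Each lower bound has an algorithmic counterpart. The first removes the logarithm from the exponent in \cite{TH} and matches Theorem~\ref{thm:circuit} up to the base.

\begin{theorem}\label{thm:dp}
Deterministic DVP on total orders can be solved with $O(13^Tn)$ arithmetic operations. For fixed costs and budget, the optimum is computed by a $(\max,+)$-circuit of size $O(13^Tn)$.
\end{theorem}

The second shows that, for small weights, the assumption in Theorem~\ref{thm:sh} is also necessary.

\begin{theorem}\label{thm:sat}
Fix a constant $c$, and consider deterministic DVP on total orders with weights at most $T^c$.
\begin{enumerate}
\item[(1)] If SH is false, it can be solved in time $2^{O(T^{1-\eps})}n^{O(1)}$ for some $\eps>0$.
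\item[(2)] If 3-SAT can be solved in time $O(2^{\delta N})$ for every $\delta>0$, that is, if ETH is false, it can be solved in time $2^{\eps T}n^{O(1)}$ for every $\eps>0$.
\end{enumerate}
\end{theorem}

None of our proofs relies on the refutation of ETH. Granting it, part (2) gives a running time below the circuit bound of Theorem~\ref{thm:circuit}. We do not know whether Theorem~\ref{thm:sat} holds for arbitrary weights.

Finally, the hardness in Theorem~\ref{thm:w1} needs many different probabilities. In particular, uniform probabilities are tractable.

\begin{theorem}\label{thm:few}
DVP on total orders is FPT with parameter $T+D$, where $D$ is the number of distinct success probabilities.
\end{theorem}

\subsection{Related work}

The closest work is \cite{TH}. Its Theorem~1 gives W[1]-hardness on DAGs with three levels, and it has no lower bound for total orders. Our algorithms keep its decomposition into blocks \cite[Lemma~14]{TH}. Transitivity Editing~\cite{WKNU} is a related problem whose parameter counts changes to a given digraph. Our budget also pays for every pair that is non-adjacent in that digraph, so lower bounds do not carry over directly.

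Balancing two products of primes is the idea behind the hardness of Product Partition~\cite{NBCK}, and reductions from Subset Product have been used for Pandora's Box problems~\cite{DKLP}. We combine this idea with Marx's Grid Tiling reduction (see \cite{Cyg}). The main new step is to make an \emph{adaptive} policy commit to a single set of factors.

The proof of Theorem~\ref{thm:circuit} uses the decomposition method of Jerrum and Snir~\cite{JSn}, and the bottleneck argument of Bova, Capelli, Mengel and Slivovsky~\cite{BCMS} for vertex covers of expanders, which builds on work of Razgon. Our part is to realize such an expander on a constant fraction of the pairs of a total order. Storing $N$ variables on the edges between layers of $O(\sqrt N)$ vertices, as we do for Theorem~\ref{thm:sh}, appears in work of Kowalik and Soca{\l}a on list edge coloring~\cite{KS}.

\section{Hardness results}

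\subsection{Stochastic probes}

We reduce from $\kappa$-Clique, which is W[1]-hard~\cite{Cyg}. The first step is a question about products of numbers close to $1$. For a family $(\rho_\iota)_{\iota\in I}$ and $S\subseteq I$, let $\rho(S)=\prod_{\iota\in S}\rho_\iota$.

\begin{lemma}\label{lem:product}
Let $H=(U,F)$ be a graph, let $\kappa\ge2$ and $k=\kappa^2$. In time polynomial in $k$ and $|U|$, we can compute positive fractions $(\rho_\iota)_{\iota\in I}$ in unary such that
\begin{enumerate}
\item[(i)] $|\rho_\iota-1|$ and $|\rho_\iota^{-2}-1|$ are at most $1/(800k^3)$ for every $\iota\in I$, and
\item[(ii)] $H$ has a $\kappa$-clique if and only if $\rho(S)=1$ for some $S\subseteq I$ with $|S|=k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma=1/(4000k^3)$. There are $\Omega(X/\log X)$ primes up to $X$, and $[2,X]$ is covered by $O(\gamma^{-1}\log X)$ intervals of the form $[x,(1+\gamma)x]$. For some $X$ polynomial in $k$ and $|U|$, one of these intervals therefore contains $2k|U|$ primes. Name them $x_{i,j,u}$ and $y_{i,j,u}$, where $i,j\in\mathbb Z_\kappa$ and $u\in U$.

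Let $I$ consist of the tuples $(i,j,u,v)\in\mathbb Z_\kappa^2\times U^2$ with $u=v$ if $i=j$, and $\{u,v\}\in F$ if $i\ne j$. We say that such a tuple lies in the \emph{cell} $(i,j)$, and set
\[
\rho_{(i,j,u,v)}=\frac{x_{i,j,u}\;y_{i,j,v}}{x_{i,j+1,u}\;y_{i+1,j,v}}.
\]
Property (i) follows from $(1+\gamma)^4\le1+5\gamma$ and $(1+\gamma)^{-4}\ge1-4\gamma$.

If $\{u_i\}_{i\in\mathbb Z_\kappa}$ is a clique, the product over the tuples $(i,j,u_i,u_j)$ telescopes to $1$. Conversely, let $|S|=k$ and $\rho(S)=1$. The exponent of $x_{i,j+1,u}$ in $\rho(S)$ is zero, so $S$ has equally many tuples with third entry $u$ in the cells $(i,j)$ and $(i,j+1)$. The same holds for the fourth entry and the cells $(i,j)$ and $(i+1,j)$. Hence all $k$ cells contain equally many tuples of $S$, namely one. It follows that the tuple in cell $(i,j)$ has the form $(i,j,u_i,v_j)$. The diagonal cells give $u_i=v_i$, and the other cells show that these vertices form a $\kappa$-clique.
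\end{proof}

We now build the DVP instance. Set
\[
T=7k,\qquad \eps=\frac1{40k^2},\qquad \alpha=1-\eps,\qquad \lambda=\frac1{1+\alpha^k}\in\Big[\frac12,1\Big],\qquad \theta=1-\frac{2\alpha^{2k}}{1+\alpha^k}.
\]
For each $\iota\in I$, let $a_\iota=\alpha\rho_\iota$ and $b_\iota=\alpha\rho_\iota^{-2}$. The total order is a concatenation of one \emph{gadget} for each $\iota$. A gadget is a window whose vertices we label $-4k-1,\dots,5k+2$, and it has the following edges.
\begin{center}
\begin{tabular}{lll}
name & edges & success probability\\\hline
opening edge & $(0,1)$ & $1$\\
early lottery & $(0,2)$ & $1-a_\iota$\\
long chain ($5k$ edges) & $(0,3),\dots,(0,5k+2)$ & $1$\\
late lottery & $(-1,1)$ & $1-b_\iota$\\
short chain ($4k$ edges) & $(-2,1),\dots,(-4k-1,1)$ & $\lambda$ on the last edge, $1$ on the others
\end{tabular}
\end{center}
The last edge of each chain has weight $1$, and all other edges have weight $0$. Every edge that is not listed, including those between gadgets, has success probability $0$. All costs are $1$.

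Within a gadget, only edges with tail $0$ or head $1$ can ever be removed. By \eqref{eq:rule}, the edge $(0,t)$ is thus available exactly when $(0,1),\dots,(0,t-1)$ are removed, and $(-t,1)$ exactly when $(0,1),\dots,(-t+1,1)$ are. In other words, the opening edge unlocks both lotteries, and a successful lottery unlocks its chain, which must be probed in order. By Lemma~\ref{lem:product}(i), the success probability of a lottery differs from $\eps$ by at most $\eps/(20k)$. It therefore lies in $(0,q]$, where $q=\eps(1+1/(20k))$.

\begin{proof}[Proof of Theorem~\ref{thm:w1}]
We show that some policy has $W(\pi)\ge\theta$ if and only if $H$ has a $\kappa$-clique. The numerators and denominators of $\lambda$ and $\theta$ depend on $\kappa$ only, so this is a parameterized reduction also in unary.

Fix a deterministic policy $\pi$. Since $T<8k$, a run reaches the last edge of at most one chain. Give a run the \emph{score} $1$ if it probes the last edge of a long chain, $\lambda$ if it probes the last edge of a short chain, and $0$ otherwise. Then $W(\pi)$ is the expected score. The lengths of the chains impose two deadlines:
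\begin{itemize}
\item score $1$ requires a successful early lottery among the first $2k$ probes;
\item score $\lambda$ requires a successful late lottery among the first $3k$ probes.
\end{itemize}
The \emph{main run} of $\pi$ is the run in which every lottery fails. It is unique, as all other edges it can probe have probability $0$ or $1$. Every run follows the main run up to its first successful lottery.

Let $n_1$ be the number of early lotteries among the first $2k$ probes of the main run, and $n_2$ the number of late lotteries among its first $3k$ probes. A lottery is preceded by its opening edge, so
\begin{equation}\label{eq:count}
n_1\le k\qquad\text{and}\qquad n_1+2n_2\le3k.
\end{equation}
Call $\pi$ \emph{regular} if $n_1=n_2=k$.

\paragraph{Regular policies.}
If $\pi$ is regular, the first $2k$ probes of its main run are the opening edges and early lotteries of a set $S$ of $k$ gadgets. The next $k$ probes are all late lotteries, and hence those of the same set $S$. Let $a(S)=\alpha^k\rho(S)$ and $b(S)=\alpha^k\rho(S)^{-2}$ be the products of the $a_\iota$ and the $b_\iota$ over $S$.

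With probability $a(S)$, the $k$ early lotteries all fail. Then the score is at most $\lambda$, and it is $0$ if the $k$ late lotteries fail as well. Thus $W(\pi)$ is at most
\begin{equation}\label{eq:value}
1-a(S)+\lambda\,a(S)\big(1-b(S)\big)=1-\frac{\alpha^{2k}}{1+\alpha^k}\Big(\rho(S)+\frac1{\rho(S)}\Big).
\end{equation}
For every set $S$ of $k$ gadgets, this value is attained: follow the main run just described, and after the first successful lottery probe its chain. The value \eqref{eq:value} is at most $\theta$, with equality if and only if $\rho(S)=1$. By Lemma~\ref{lem:product}(ii), it remains to show that all other policies stay below $\theta$.

\paragraph{Irregular policies.}
If $\pi$ is not regular, then $n_1+\lambda n_2\le(1+\lambda)k-\frac12$. Indeed, by \eqref{eq:count}, either $n_1=k$ and $n_2\le k-1$, or $n_1=k-t$ and $n_2\le k+t/2$ for some $t\ge1$.

Consider the successful lotteries among the first $3k$ probes of a run. If there is none, the score is $0$. There are two or more with probability at most $\binom{3k}2q^2\le0.13\,\eps$. If there is exactly one, it is a probe of the main run. The score is then at most $1$ if this lottery is counted by $n_1$, at most $\lambda$ if it is counted by $n_2$, and $0$ otherwise. Hence
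\[
W(\pi)\le q\Big((1+\lambda)k-\frac12\Big)+0.13\,\eps\le\eps\big((1+\lambda)k-0.27\big).
\]
On the other hand, $1-\alpha^k\ge k\eps\alpha^k$ and $\alpha^{2k}\ge1-2k\eps$ give
\[
\theta=(1-\alpha^k)(1+\lambda\alpha^k)\ge k\eps(1+\lambda)\alpha^{2k}\ge\eps\big((1+\lambda)k-0.1\big)>W(\pi).
\]

\paragraph{Membership in W[1].}
By Chen, Flum and Grohe~\cite{CFG}, it suffices to give a nondeterministic random access machine with the following properties. Its time, memory and register contents are FPT-bounded, and all its guesses occur in the last $g(T)$ steps for a computable function $g$.

Let $M$ be the input length. We first store the edges and their data in a matrix and compute addition and multiplication tables for digits in base $M$. For each edge we list the vertices $z$ occurring in \eqref{eq:rule}. If there are $T$ or more, the edge can never be probed, and we mark it as such.

A deterministic policy is a binary decision tree with fewer than $2^T$ probes. We guess this tree. Using the lists, we check \eqref{eq:rule}, the budget and the absence of repeated probes along every branch. After clearing denominators, the test $W(\pi)\ge\theta$ compares two integers whose number of digits in base $M$ depends only on $T$. With the tables, the number of steps from the first guess onwards depends only on $T$.
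\end{proof}

\subsection{Deterministic probes}

Both remaining lower bounds encode Vertex Cover in the same way. Take a total order whose vertices carry non-decreasing integer \emph{heights}, and let the \emph{rise} of an edge be the height difference of its endpoints. Choose a set $A$ of edges with rise $3$ or $4$, and a set $Z$ of edges with rise $6$, $7$ or $8$. Let $K$ consist of the edges outside $Z$ with rise at least $6$, and let $M=E\setminus(A\cup K)$. Notice that $Z\subseteq M$. The \emph{conflict graph} $C$ has vertex set $A$, and it joins $(u,z)$ to $(z,v)$ whenever $(u,v)\in Z$.

\begin{lemma}\label{lem:conflict}
If $R\supseteq M$ is obtainable, then $R\cap A$ is a vertex cover of $C$. If $X$ is a vertex cover of $C$, then $M\cup X$ is obtainable.
\end{lemma}

\begin{proof}
The first statement is \eqref{eq:rule} for the edges of $Z$. For the second, we show that $K\cup(A\setminus X)$ is transitive. Let $(u,z)$ and $(z,v)$ belong to this set. If one of them is in $K$, then $(u,v)$ has rise at least $9$ and lies in $K$. Otherwise $(u,v)$ has rise at least $6$, and it is not in $Z$ because $X$ is a vertex cover. Again it lies in $K$.
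\end{proof}

\paragraph{An expanding conflict graph.}
There is a constant $\gamma\in(0,1]$ such that, for every large $r$, some $4$-regular graph $\Gamma$ on a set $U$ of $r$ vertices has at least $\gamma\min\{|Y|,|U\setminus Y|\}$ edges leaving every $Y\subseteq U$ \cite{Bol}. Take $4r$ vertices $a_t$, where $a\in U$ and $t\in\{0,1,2,3\}$, and give $a_t$ the height $3t$. Let $A$ consist of all $3r^2$ edges $(a_t,b_{t+1})$. Let $Z$ consist of the edges $(a_t,b_{t+2})$ for which $a$ and $b$ are equal or adjacent in $\Gamma$. The conflict graph $C$ has maximum degree at most $10$.

\begin{claim}\label{claim:expand}
Every vertex cover of $C$ has at least $r^2$ elements. If $P\subseteq A$ and $|P|,|A\setminus P|\ge r^2/3$, then $C$ has a matching of size $\Omega(r^2)$ between $P$ and $A\setminus P$.
\end{claim}

\begin{proof}
The set $A$ is partitioned into the $r^2$ paths $Q_{a,b}=\big((a_0,b_1),(b_1,a_2),(a_2,b_3)\big)$ of $C$, which gives the first statement. If $a'$ is adjacent to $a$, then $(a_0,b_1)$ conflicts with $(b_1,a'_2)\in Q_{a',b}$. If $b'$ is adjacent to $b$, then $(b_1,a_2)$ conflicts with $(a_2,b'_3)\in Q_{a,b'}$. So every edge of the Cartesian product $\Gamma\,\square\,\Gamma$ gives an edge of $C$ between the corresponding paths.

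At least $\gamma|Y||U^2\setminus Y|/r^2$ edges of the product leave any $Y\subseteq U^2$. To see this, consider $(a,b)\in Y$ and $(a',b')\notin Y$. The point $(a',b)$ is separated by $Y$ from one of them, and it shares a line (a row or a column) with each. Each separated pair in a line arises at most $r$ times in this way. By the expansion of $\Gamma$, a line with $s$ separated pairs contains at least $\gamma s/r$ leaving edges. Summing over the lines gives the bound.

Call a path $Q_{a,b}$ \emph{mixed} if it meets both $P$ and $A\setminus P$, and let $\delta=\gamma/1000$. If at least $\delta r^2$ paths are mixed, then at least $\delta r^2$ edges of $C$ leave $P$. Otherwise, each of $P$ and $A\setminus P$ contains at least $r^2/9-\delta r^2\ge r^2/10$ entire paths. Let $Y$ index those in $P$. At least $\gamma r^2/100$ edges of the product leave $Y$, and at most $8\delta r^2$ of them touch a mixed path. So again at least $\delta r^2$ edges of $C$ leave $P$. Since the degrees are bounded, a constant fraction of these edges form a matching.
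\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circuit}]
Let $r=\lfloor\sqrt{T/8}\rfloor$ and place the construction above, with its sets $A$ and $M$, on the first $4r$ vertices. Let $s\ge r^2$ be the most frequent size of a vertex cover of $C$. We have $|M|+s\le\binom{4r}2\le T$. As $n\ge3\sqrt T$ and $T$ is large, there are at least $T$ edges among the remaining vertices. Let $M'$ consist of the first $T-|M|-s$ of them in order of span. For every vertex cover $X$ of size $s$, the set $R_X=M\cup M'\cup X$ is obtainable and has exactly $T$ edges.

\paragraph{The sets produced by a circuit.}
The optimum is homogeneous in $w$. By scaling $w$ and passing to the limit, we may replace all constants of the circuit by $0$. Each gate $g$ then computes $\max_{x\in\calb_g}\langle x,w\rangle$ for a finite set $\calb_g\subseteq\NN_0^E$. Here an input produces a unit vector or the zero vector, a maximum gate produces the union of the sets of its inputs, and an addition gate produces their sumset. Let $\calb$ be the set of the output gate.

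Taking for $w$ a unit vector or the all-ones vector shows that every $x\in\calb$ is the indicator vector of a set of at most $T$ edges. We identify $x$ with this set. Taking for $w$ the indicator vector of a set of $T$ edges shows that this set is in $\calb$ if and only if it is obtainable.

For each $X$, walk from the output towards the inputs and maintain a decomposition $R_X=x+y$ with $x\in\calb_g$ and $y+\calb_g\subseteq\calb$ at the current gate $g$. We start with $y=0$. At a maximum gate, move to an input that produces $x$. At an addition gate, $x$ splits into two summands; keep the one with more elements in $A$ and add the other to $y$. The number $|x\cap A|$ starts at $s$, ends at $0$ or $1$, and loses at most half of its value in each step. So at some gate we have $s/3\le|x\cap A|\le2s/3$. We \emph{assign} $X$ to this gate and denote the decomposition there by $R_X=x_X+y_X$.

\paragraph{Few covers are assigned to one gate.}
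Fix a gate to which some cover is assigned, and let $X,X'$ range over the covers assigned to it. We have $x_X+y_{X'}\in\calb$, so $x_X$ and $y_{X'}$ are disjoint. With $P=\bigcup_Xx_X$, this means $x_X=R_X\cap P$ and $y_X=R_X\setminus P$. The sets $x_X+y_{X'}$ and $x_{X'}+y_X$ have size at most $T$ each and $2T$ together. Both thus have size $T$ and are obtainable. They contain $M$, so by Lemma~\ref{lem:conflict}, $(X\cap P)\cup(X'\setminus P)$ is a vertex cover of $C$.

Both $A\cap P$ and $A\setminus P$ have at least $s/3$ elements. Claim~\ref{claim:expand} gives a matching of size $\mu=\Omega(r^2)$ between them. Each matching edge has an endpoint that lies in every cover assigned to the gate. Otherwise, some $X$ would miss its endpoint in $P$ and some $X'$ its other endpoint, and $(X\cap P)\cup(X'\setminus P)$ would not cover it. So all these covers contain a common set $J$ of size $\mu$.

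At most a fraction $(1+2^{-10})^{-\mu}$ of all vertex covers contain $J$ \cite[Corollary~2]{BCMS}. We recall the reason. For $v\in J$, replacing $v$ by its neighbors maps the covers containing $J$ to covers that contain $J\setminus\{v\}$ but not $v$. This map is at most $2^{10}$-to-one, and the bound follows by induction on $|J|$.

The covers of size $s$ form at least a fraction $1/(3r^2+1)$ of all covers, and each is assigned to a gate. Hence there are at least $(1+2^{-10})^{\mu}/(3r^2+1)=2^{\Omega(T)}$ gates.
\end{proof}

\paragraph{Arbitrary conflict graphs.}
For Theorem~\ref{thm:sh}, we make $C$ a subdivision of a given graph. We use Bene\v s networks \cite{Ben} in the following form. Every permutation of $\{0,1\}^{2d}$ is a composition of $4d-1$ permutations, called stages, each of which changes only one coordinate. The stages can be computed in time polynomial in $4^d$.

\begin{lemma}\label{lem:route}
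Let $\Sigma=\{0,1\}^d$, let $L\ge8d+1$, and let $\sigma$ be a permutation of $\Sigma^2$. In time polynomial in $4^d$ and $L$, we can compute for every $x\in\Sigma^2$ a sequence $a_0,\dots,a_L\in\Sigma$ such that
\begin{enumerate}
\item[(i)] $(a_0,a_1)=(a_2,a_3)=x$ and $(a_{L-1},a_L)=\sigma(x)$,
\item[(ii)] for each $t$, the pair $(a_t,a_{t+1})$ determines $x$, and
\item[(iii)] for each $t$, the pair $(a_t,a_{t+2})$ takes at most $2^{d+1}$ values as $x$ varies.
\end{enumerate}
\end{lemma}

\begin{proof}
Store $x=(a_0,a_1)$ in two registers. Step $t=0,\dots,L-2$ overwrites the register holding $a_t$ with $a_{t+2}$. Steps $0$ and $1$ change nothing. Each of the next $4d-1$ pairs of steps performs one stage of a Bene\v s network, in the step that writes to the relevant register. All other steps change nothing. If $L$ is odd we route $\sigma$, and if $L$ is even we route $\sigma$ followed by the exchange of the registers. Each step permutes $\Sigma^2$ and affects at most one fixed bit, which gives (ii) and (iii).
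\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sh}]
Let $H=(U,F)$ be a graph with $N$ vertices and all degrees in $\{1,2,3\}$. We ask whether it has a vertex cover of size at most $\kappa\le N$. Let $d$ be minimal with $4^d\ge2N$, and let $\ell=4d+1$. Give the vertices distinct addresses in $\Sigma^2$, and do the same for the edges.

\paragraph{The reduction.}
Call one endpoint of each edge its first and the other its second, and number the edges at each vertex. This divides the incidences $(u,e)$ with $u\in e$ into six \emph{classes}. A class $\beta$ uses each vertex and each edge at most once. So some permutation $\sigma_\beta$ of $\Sigma^2$ maps the address of $u$ to that of $e$ for all $(u,e)$ in the class. Set $(L,s)=(4\ell+2,3)$ for the classes of first endpoints, and $(L,s)=(3\ell+2,4)$ for the others.

Apply Lemma~\ref{lem:route} to each $\sigma_\beta$. For an incidence $(u,e)$ of class $\beta$, let $a_0,\dots,a_L$ be the sequence starting at the address of $u$. The \emph{track} of the incidence is the sequence of vertices
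\begin{gather*}
x_0=(\mathrm{in},0,a_0),\quad x_1=(\mathrm{in},1,a_1),\quad x_{L-1}=(\mathrm{out},0,a_{L-1}),\quad x_L=(\mathrm{out},1,a_L),\\
x_t=(\beta,t,a_t,a_{t+2})\quad\text{for }2\le t\le L-2.
\end{gather*}
Vertices with the same name are identified, and those in the second line are called \emph{inner}. Give $x_0$ the height $-3$, give $x_t$ the height $(t-1)s$ for $1\le t\le L-1$, and give $x_L$ the height $12\ell+3$. This is consistent, since $(L-2)s=12\ell$ in every class. Order the vertices by height. Let $A$ consist of the edges $(x_t,x_{t+1})$ and $Z$ of the edges $(x_t,x_{t+2})$, over all tracks. Their rises are as required for Lemma~\ref{lem:conflict}.

\paragraph{The conflict graph.}
We show that if $(u,z),(z,v)\in A$ and $(u,v)\in Z$, then $u,z,v$ are consecutive on one track. Let $P$, $Q$ and $S$ be tracks that contribute $(u,z)$, $(z,v)$ and $(u,v)$, respectively. Say that $S$ has class $\beta$, with $u$ in position $t$ and $v$ in position $t+2$. We write $a^P_t$ for the sequence of $P$, and so on.

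If $t\le1$, then $v$ is inner, so $Q$ has class $\beta$ and has $v$ in position $t+2$. By (i), $a^Q_t=a^Q_{t+2}=a^S_{t+2}=a^S_t$. Hence $Q$ has $u$ in position $t$.

If $t\ge2$, then $u$ is inner, so $P$ has class $\beta$, has $u$ in position $t$, and satisfies $a^P_{t+2}=a^S_{t+2}$. If $v$ is not inner, this shows that $P$ has $v$ in position $t+2$. If $v$ is inner, then $Q$ has class $\beta$ and $(a^Q_{t+1},a^Q_{t+2})=(a^P_{t+1},a^P_{t+2})$, so $Q=P$ by (ii).

The first edge of a track represents a vertex of $H$, and its last edge represents an edge of $H$. Every other edge has an inner endpoint, so by (ii) it lies on no other track. Therefore $C$ arises from $H$ by replacing each edge with a path of length $(4\ell+1)+(3\ell+1)$. Such a path has $7\ell+1$ interior vertices, an even number. Subdividing an edge twice raises the vertex cover number by exactly one. So $H$ has a vertex cover of size at most $\kappa$ if and only if $C$ has one of size at most $\kappa'=\kappa+|F|(7\ell+1)/2$.

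Give weight $1$ to the edges of $M$ and weight $0$ to all others, and let $T=|M|+\kappa'$. By Lemma~\ref{lem:conflict}, the reward $|M|$ is achievable if and only if $H$ is a yes-instance. There are $O(\log N)$ heights, and by (iii) each carries $O(\sqrt N)$ vertices. All edges of $M$ have rise at most $8$, so $T=O(N\log N)$.

\paragraph{The consequence for 3-SAT.}
A 3-CNF with $m$ clauses reduces to such a graph with $O(m)$ vertices. Indeed, replace each variable by a cycle of implications, so that every literal occurs at most twice, and apply the textbook reduction to Vertex Cover. An algorithm as in the theorem thus solves 3-SAT in time $2^{O(m^{1-\eps/2})}$.

Now take a 3-CNF on $\nu$ variables. For any $\xi\in(0,1]$, the sparsification lemma of \cite{CIP} writes it as a disjunction of at most $2^{\xi\nu}$ 3-CNFs with $(2/\xi)^{O(1)}\nu$ clauses each, in time $2^{\xi\nu}(\nu/\xi)^{O(1)}$. We choose $\xi=\nu^{-\delta}$, which gives $\nu^{1+O(\delta)}$ clauses. For a small enough constant $\delta>0$, the total time is $2^{O(\nu^{1-\delta})}$, contradicting SH.
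\end{proof}

\section{The algorithms for deterministic probes}

We first shorten the blocks of \cite[Lemma~14]{TH} from $T^2+1$ to $T+1$ vertices, and then count the obtainable sets in a block.

\begin{lemma}\label{lem:windows}
A set $R$ with $|R|\le T$ is obtainable if and only if it is a union of obtainable sets that lie in pairwise disjoint windows of at most $T+1$ vertices.
\end{lemma}

\begin{proof}
Condition \eqref{eq:rule} for $(i,j)$ involves only edges inside $[i,j]$. So a union of sets in disjoint windows is obtainable if and only if each part is. Given an obtainable $R$, merge intersecting intervals $[i,j]$ with $(i,j)\in R$ until we have disjoint windows. By \eqref{eq:rule}, all vertices of such an interval are connected by edges of $R$ inside it, ignoring directions. The same then holds for each window, which therefore has at most $|R|+1$ vertices.
\end{proof}

Let $d^+(i)$ and $d^-(i)$ be the numbers of edges of $R$ that leave and enter $i$. If an edge $(i,j)$ satisfies \eqref{eq:rule}, whether or not it lies in $R$, then
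\begin{equation}\label{eq:degree}
j-i-1\le d^+(i)+d^-(j)\le2\max\{d^+(i),d^-(j)\}.
\end{equation}

\begin{lemma}\label{lem:enumerate}
A window with at most $T+1$ vertices contains at most $12.21^T$ obtainable sets of size at most $T$. They can be listed in time $T^{O(1)}$ per set.
\end{lemma}

\begin{proof}
Scan the edges of the window by increasing span. Whenever an edge satisfies \eqref{eq:rule} for the edges chosen so far, decide whether to choose it, and never choose more than $T$ edges. This lists exactly the sets in question.

A run that ends with the set $R$ makes decisions only at edges that satisfy \eqref{eq:rule} for $R$. At most $T$ of these have span $1$. By \eqref{eq:degree}, there are at most $2\sum_id^+(i)+2\sum_jd^-(j)\le4T$ others. Padding the decisions with zeros, we can therefore describe $R$ by a binary string of length $5T$ with at most $T$ ones. The number of such strings is at most $(5^5/4^4)^T<12.21^T$.
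\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
For $0\le T'\le T$, let $f(j,T')$ be the optimum on the first $j$ vertices with budget $T'$, so that $f(0,T')=0$. Let $b(i,j,T')$ be the maximum weight of an obtainable set of cost at most $T'$ in the window $[i,j]$. By Lemma~\ref{lem:windows},
\begin{equation}\label{eq:dp}
f(j,T')=\max\big\{f(i-1,T'-T'')+b(i,j,T''):\ \max\{1,j-T\}\le i\le j,\ 0\le T''\le T'\big\}.
\end{equation}
Lemma~\ref{lem:enumerate} yields all the required values of $b$ with $12.21^T\,T^{O(1)}n=O(13^Tn)$ operations. The only operations applied to weights are maximum and addition, and their order depends only on $n$, the costs and $T$. An optimal set is recovered by backtracking.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sat}]
By \eqref{eq:dp} and binary search, it suffices to answer polynomially many questions of the following form. Does a given window of at most $T+1$ vertices contain an obtainable set $R$ with $\tau(R)\le T'$ and $w(R)\ge\theta$?

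Let $\Delta$ be an integer with $2\le\Delta\le T$. We guess the numbers $\lfloor d^\pm(i)/\Delta\rfloor$ for all vertices $i$ of the window. These are at most $2T+2$ non-negative integers with sum at most $2T/\Delta$, so there are $2^{O((T/\Delta)\log\Delta)}$ guesses. A guess gives upper bounds $\Delta(\lfloor d^\pm(i)/\Delta\rfloor+1)$ on the degrees, with sum $O(T\Delta)$. Only $O(T\Delta)$ edges satisfy \eqref{eq:degree} for these upper bounds. We introduce a variable $x_e$ for each such edge of cost at most $T$, and set $x_e$ to false for all other edges. Obtainability is expressed by the clauses $\neg x_{(i,j)}\vee x_{(i,z)}\vee x_{(z,j)}$ for $i<z<j$.

The sums $\sum_e\tau_ex_e$ and $\sum_ew_ex_e$ have Boolean circuits of size $O(T\Delta)$. To see this, write the coefficients in base $\lceil\sqrt T\rceil$, using $O(1)$ digits. For each digit position and each digit value, count the true variables whose coefficient has that digit there. Counting ones takes linear size, and every variable enters $O(1)$ counts. Combining the $O(\sqrt T)$ counts and comparing with $T'$ and $\theta$ takes $\sqrt T(\log T)^{O(1)}$ further gates.

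With one variable per gate, we get a 3-CNF with $O(T\Delta)$ variables and $T^{O(1)}$ clauses. The answer to the question is yes if and only if the formula of some guess is satisfiable.

For (1), suppose that 3-SAT takes time $O(2^{N^{1-\delta}})$ with $0<\delta<1$, and choose $\Delta=\lceil T^{\delta/2}\rceil$. A question then takes time $2^{O(T^{1-\delta/2}\log T)}$. For (2), choose a constant $\Delta$ so large that there are at most $2^{\eps T/3}$ guesses. Then choose a 3-SAT algorithm that decides each formula in time $O(2^{\eps T/3})$. Budgets below $\Delta$ are handled by Theorem~\ref{thm:dp}.
\end{proof}

\section{The algorithm for few probabilities}

In the reduction of Theorem~\ref{thm:w1}, different gadgets interact through products of their probabilities. With few distinct probabilities, we can guess all of these products in advance.

\begin{proof}[Proof of Theorem~\ref{thm:few}]
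View an optimal deterministic policy as a binary decision tree with fewer than $2^T$ probes. By \eqref{eq:rule}, every probed edge has span at most $T$. Merge the intersecting intervals of all edges probed anywhere in the tree. This gives fewer than $2^T$ disjoint windows, each with at most $T2^T$ vertices.

The \emph{shape} of the policy consists of the tree, the lengths of the windows from left to right, and the following data for every probe: its window, the positions of its endpoints inside that window, its cost and its success probability. The number of shapes is bounded by a computable function of $T$ and $D$, and we try them all. The shape determines whether every branch respects \eqref{eq:rule} and the budget and avoids repeated probes. We discard the shapes for which this fails. The shape also determines the probability of reaching each probe.

A \emph{placement} of a shape maps its windows, in order, to disjoint windows of the instance on which the recorded costs and probabilities are correct. Every placement defines a valid policy, and the optimal policy arises in this way. The expected reward of a placement is a linear combination of the weights of the probed edges, with coefficients fixed by the shape. It is therefore a sum with one term per window, and each term depends only on the position of that window. A best placement is found in polynomial time by dynamic programming over the number of windows placed and the last vertex used.
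\end{proof}

\end{document}
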